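# On the Communication Needed for Truthful Approximation of Submodular Public Projects

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the combinatorial public project problem, $N$ players have monotone submodular valuations on $n$ items, and at most $k$ items are to be chosen so as to maximize their total value. The greedy algorithm approximates the optimum within $e/(e-1)$. For matroid rank sums, a truthful-in-expectation mechanism achieves the same factor. We ask how much truthfulness costs for general real-valued monotone submodular valuations. Let $R=n/k$ and $\theta=3-2\sqrt2\approx0.1716$. We prove the following.

* There is an exactly truthful-in-expectation mechanism with approximation factor $R^{\theta+o(1)}$ that makes polynomially many value queries in expectation.
* Arbitrary communication does not improve this exponent when the budget is large. For every $\varepsilon>0$ there is $C$ such that, if $R\ge C$, $(R\ln n)^C\le n$ and $N\ge R^3$, then every truthful-in-expectation mechanism with factor $R^{\theta-\varepsilon}$ communicates more than $\exp(n/(R\ln n)^C)$ bits.

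In particular, there is a polynomial gap between algorithms and truthful-in-expectation mechanisms in the communication model. The lower bound does not assume that the mechanism maximizes welfare over a range.

## 1 Introduction

Subclasses of submodular functions often admit algorithms that the whole class does not. Devanur, Dughmi, Schwartz, Sharma and Singh [4] proposed to carry such algorithms over by approximating one class by another. The first direction they left open concerns sums of matroid rank functions. These functions have negative semidefinite discrete Hessians, so their expected value under a suitable rounding is concave. Concavity in turn gives truthful mechanisms with constant approximation factors for auctions [11] and for public projects [8].

We study the question behind that direction: how much must be lost when truthful mechanisms are extended to all monotone submodular functions, by any method? Dughmi and Vondrák [12] proved a polynomial loss for mechanisms that use value queries. Their argument hides a partition of the items inside one valuation. The owner of that valuation knows the partition and can announce it in $n$ bits. So the argument does not apply to mechanisms that use demand queries, or that ask each player to compute a simpler approximation of her own valuation.

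The communication model covers all such mechanisms. We show that for public projects the loss remains polynomial in this model, and we find its exact exponent when the budget is large.

### 1.1 Our Results and Techniques

Table 1 summarizes the results.

| Valuations | Access | Upper bound | Lower bound |
|---|---|---|---|
| Matroid rank sums | Lottery-value queries | $e/(e-1)$ [8] | |
| Monotone submodular | Value queries | $O(\sqrt n)$ [19] | $n^{\Omega(1)}$ [12] |
| Monotone submodular | Value queries and arbitrary communication | $R^{\theta+o(1)}$ | $R^{\theta-\varepsilon}$ |

*Table 1: Approximation factors of truthful-in-expectation mechanisms. The last row is proved here. Its upper bound uses only value queries and holds for all $k$. Its lower bound needs $C\le R\le n^{1/C}/\ln n$ and $N\ge R^3$.*

For the upper bound, we softly clip all coordinates of a fractional solution at one random threshold before rounding. If the threshold has a power-law tail with exponent slightly above $\theta$, the expected value of every monotone submodular function becomes concave.

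The lower bound has two parts. The first concerns mechanisms. Give a player a valuation with many small bumps, each supported on a rare family of sets. A reduction from set disjointness shows that her utility hardly depends on how another player values those bumps. The incentive constraints of the two players then show that her gain from the bumps hardly depends on the other player's valuation at all. She therefore keeps this gain when all other players compete with her. Since many players cannot all be served at once, the average gain is small.

The second part concerns submodular functions. When we put exponentially many bumps into one valuation, each must be scaled down by a constant factor, and this would spoil the exponent. We instead remove a hidden partition in many small steps. At each step we double the number of cells on which the valuation depends, and hide only a small part of it in a random matching between the cells. The total loss can be made arbitrarily small.

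### 1.2 Related Work

Papadimitriou, Schapira and Singer [16] introduced the problem in its *exact* form, where exactly $k$ items must be chosen. They proved that deterministic truthful mechanisms with factor $n^{1/2-\varepsilon}$ need exponential communication, although the greedy algorithm achieves $e/(e-1)$ [15]. Schapira and Singer [19] gave a truthful $O(\sqrt n)$-approximation. Dobzinski [5] proved an $n^{1/2-\varepsilon}$ lower bound for truthful-in-expectation mechanisms in the exact form. For the *flexible* form studied here, he proved such a bound for universally truthful mechanisms with value queries.

The closest work is that of Dughmi and Vondrák [12], who iterate the symmetry gap [21] along nested random sets. Section 5 follows their outline, with weights chosen to give the optimal exponent. The idea of placing exponentially many nearly independent structures in one submodular function, in order to reduce from disjointness, is from Dobzinski and Vondrák [7].

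Dobzinski [6] related the communication of a truthful mechanism to the menus it offers. This led to a constant-factor separation for auctions [3]. Qiu [17] proves polynomial lower bounds for deterministic auctions under the stronger requirement of dominant strategies. Our lower bound has no analogue for submodular auctions, where demand queries give randomized truthful mechanisms with factor $(\log\log n)^{O(1)}$ [2].

Our upper bound uses the convex rounding framework of [11] and the $k$ independent draws of [8]. A value-query implementation of [11] with approximate truthfulness appears in [10]. To obtain exact truthfulness we use entropy regularization [14], Poisson coins as in [9], and a random walk in the style of [1].

### 1.3 Preliminaries and Formal Statement of Results

Let $U$ be a ground set of size $n$. Let $\mathcal V$ be the cone of monotone submodular functions $f:2^U\to\mathbb R_+$ with $f(\emptyset)=0$. We call its members *valuations*. Write $\|f\|=\max_S|f(S)|$. For nonempty $P\subseteq U$, the *density* of $S$ in $P$ is $z_P(S)=|S\cap P|/|P|$.

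**Definition 1 (Mechanism).** A mechanism maps each profile $(v_1,\dots,v_N)\in\mathcal V^N$, measurably, to a distribution $\mathcal A(v_1,\dots,v_N)$ on sets of size at most $k$ and to expected payments. It is *truthful in expectation* if, for all reports of the others, each player maximizes expected value minus payment by reporting her true valuation. It has *factor* $\alpha$ if its expected welfare is always at least $\alpha^{-1}\max_{|S|\le k}\sum_i v_i(S)$.

**Definition 2 (Cost).** A protocol for a mechanism makes adaptive, randomized requests to the players and outputs a sample from $\mathcal A$. Each request asks for an exact value $v_i(S)$, or for one bit that may depend arbitrarily on $v_i$ and the transcript. The *cost* is the supremum over profiles of the expected number of requests.

Computation is free in this model. Our lower bound does not require the protocol to compute payments.

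**Theorem 1.1.** *For all $N$ and $1\le k\le n$ there is a truthful-in-expectation mechanism with factor $R^\theta e^{O(1+\sqrt{\ln R})}$. It computes the outcome and payments with $\mathrm{poly}(n,N)$ value queries in expectation.*

**Theorem 1.2.** *For every $\varepsilon>0$ there is $C$ such that the following holds. Suppose $R\ge C$, $(R\ln n)^C\le n$ and $N\ge R^3$. Then every truthful-in-expectation mechanism with factor $R^{\theta-\varepsilon}$ has cost greater than $\exp(n/(R\ln n)^C)$.*

**Corollary 1.3.** *(a) If $R\to\infty$, $R=n^{o(1)}$ and $R^3\le N\le \mathrm{poly}(n)$, the best factor of a truthful-in-expectation mechanism of polynomial cost is $R^{\theta+o(1)}$.*

*(b) There is $\delta>0$ such that, for large $n$, $N=n$ and a suitable $k$, every truthful-in-expectation mechanism with factor $n^\delta$ has cost at least $\exp(n^{0.99})$.*

For (b), take $\varepsilon=\theta/2$ and $R\approx n^{1/(200C)}$. Theorem 1.1 is proved in Section 2, and Theorem 1.2 in Sections 3 to 5.

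## 2 Approximating Submodular Functions by Concave Functions

Fix $0<\varepsilon\le1/2$, and let $\mathcal X=\{x\in\mathbb R^U: x_j\ge1/R,\ \sum_jx_j\le2k\}$. Define $r_0$ by $e^{r_0}=4^{-1/\varepsilon}/R$. Let $p$ be the continuous probability density on $\mathbb R$ with $p'/p=1$ below $r_0$ and $p'/p=-\theta-2\varepsilon$ above $r_0$. Put
$$h(x,r)=(x^{-\varepsilon}+e^{-\varepsilon r})^{-1/\varepsilon}\le x .$$
To round $x\in\mathcal X$, sample $r\sim p$ and then make $k$ independent draws. Each draw gives item $j$ with probability $h(x_j,r)/2k$, and otherwise gives nothing. Let $S_x$ be the set of items drawn.

**Lemma 2.1.** *For every $f\in\mathcal V$, the function $x\mapsto\mathbb Ef(S_x)$ is concave on $\mathcal X$.*

*Proof.* Conditioned on $r$, the expected value is a polynomial $F$ in the numbers $h^j=h(x_j,r)$. Its derivative $F_j$ is a positive multiple of an expected marginal value. Each $F_{jl}$, including $j=l$, is a nonnegative multiple of an expected second difference. Thus $F_j\ge0$ and $F_{jl}\le0$.

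Let $B=h_x^2/h_r$. For any $u\in\mathbb R^U$, the AM–GM inequality gives
$$\sum_{j,l}F_{jl}\,h^j_xu_j\,h^l_xu_l\le\sum_ju_j^2B^j\sum_l|F_{jl}|h^l_r=-\sum_ju_j^2B^j\frac{dF_j}{dr}.$$
We have $pB\to0$ as $r\to\pm\infty$. Integrating by parts, the second derivative of $\mathbb Ef(S_x)$ in direction $u$ is at most
$$\sum_ju_j^2\,\mathbb E\big[F_j\cdot(h^j_{xx}+B^j_r+B^jp'/p)\big].$$
Let $\pi=(h/x)^\varepsilon\in(0,1)$. Then $h_x=\pi h/x$, $h_r=(1-\pi)h$, and
$$h_{xx}=-(1+\varepsilon)\frac{(1-\pi)^2}{\pi}B,\qquad B_r=\big(1-\pi+\varepsilon(2-\pi)\big)B.$$
Therefore
$$h_{xx}+B_r+Bp'/p\le B\,(3-2\pi-1/\pi+2\varepsilon+p'/p).$$
For $r>r_0$ the right side is nonpositive because $2\pi+1/\pi\ge2\sqrt2$. For $r<r_0$ it is nonpositive because $\pi\le1/5$. ∎

The next lemma is proved in Appendix A.

**Lemma 2.2.** *There is a truthful-in-expectation mechanism that makes $\mathrm{poly}(n,N)$ value queries in expectation and has expected welfare at least $\frac12\max_{x\in\mathcal X}\mathbb Ef(S_x)$, where $f=\sum_iv_i$.*

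*Proof of Theorem 1.1.* Let $O$ be an optimal set, and let $x_j=1/R+\mathbf 1[j\in O]$. If $r\ge0$, each item of $O$ is drawn with probability at least $2^{-1/\varepsilon}/4$. By submodularity, the expected value is then at least $2^{-1/\varepsilon}f(O)/4$. Also $\Pr[r\ge0]\ge\frac13(4^{-1/\varepsilon}/R)^{\theta+2\varepsilon}$. Take $\varepsilon=1/(2+\sqrt{\ln R})$ and apply Lemma 2.2. ∎

## 3 Hidden Bumps in Truthful Mechanisms

Fix a truthful-in-expectation mechanism of cost at most $Q$, where $Q\ge e$ and $R$ is large. We may assume $N=\lceil R^3\rceil$, since any further players can report zero. From here on, implicit constants depend only on the $\varepsilon$ of Theorem 1.2.

Let $\Pi_i(f;w)$ be the utility of player $i$ with valuation $f$ when the others report $w$, shifted so that $\Pi_i(0;w)=0$. Truthfulness says that
$$\Pi_i(f';w)\ge\Pi_i(f;w)+\mathbb E_{S\sim\mathcal A(f,w)}[f'(S)-f(S)].\tag{1}$$
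Hence $\Pi_i(\cdot\,;w)$ is convex, monotone in the pointwise order, and 1-Lipschitz in $\|\cdot\|$. Along any segment in $\mathcal V$,
$$\Pi_i(f+u;w)-\Pi_i(f;w)=\int_0^1\mathbb E_{S\sim\mathcal A(f+su,w)}\,u(S)\,ds.\tag{2}$$

Let $\ell$ be a constant and $d$ a positive integer. Both are chosen in Section 4. Set
$$m=(n+1)^d,\qquad \zeta=\frac1{8n^2NR},\qquad t_0=\frac{\zeta}{mN^2R^2},\qquad J=\lceil\log_2(R/t_0)\rceil,$$
$$K=\lceil(NJR)^2\rceil,\qquad L=\lceil C_0QK^2\rceil,\qquad M=L^{2K+2},$$
where $C_0$ is a large constant.

**Definition 3 (Bump system).** A bump system consists of $v\in\mathcal V$ with $\|v\|\le2$, and functions $g_1,\dots,g_M:2^U\to\mathbb R_+$, such that:

1. $v+g_y\in\mathcal V$ for every $y\in[0,1]^M$, where $g_y=\sum_py_pg_p$;
2. $\sum_pg_p\le v$;
3. on each set, at most $\ell$ of the $g_p$ are nonzero.

Fix a bump system. We call $y_p$ the *height* of bump $p$. Throughout this section, $X$ is the following random subset of $[M]$: choose $\sigma$ uniformly from $\{0,\dots,K-1\}$, and then choose a uniform set of size $L^\sigma$. Write $g_X=\sum_{p\in X}g_p$.

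In the next two lemmas we fix players $i\ne j$, the reports of the remaining players, a number $t>0$, and $f,w\in\mathcal V$ with $\|f\|=O(1)$. The second argument of $\Pi_i$ shows only the report of $j$.

**Lemma 3.1.** *Let $\rho$ be a probability density on $[0,1]$ bounded by $2$. Given $X$, draw independent heights, from $\rho$ on $X$ and uniformly from $[0,1]$ elsewhere. Then*
$$\mathbb E\,\Pi_i\big(f+v+hg_X;\ w+t(v+g_y)\big)$$
*varies by $O(1/K)$ as $\rho$ varies, for each fixed $h\in[0,1]$.*

*Proof.* We first note a planting fact. Take at least $M/2$ independent uniform variables. Choose $s\le2L^K$ distinct positions at random, and resample them from prescribed densities bounded by 2. This changes the joint law by $O(1/L)$ in total variation. Indeed, let $I$ be the overlap of two independent choices of positions. The $\chi^2$ divergence is at most $\mathbb E2^I-1\le e^{2s^2/M}-1=O(L^{-2})$.

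Let $\phi(\sigma,\rho)$ be the expectation in the lemma when $|X|=L^\sigma$. We claim that for any two admissible densities and any $\sigma<K$,
$$\phi(\sigma,\rho')\le\phi(\sigma+1,\rho)+1/K.\tag{3}$$

We reduce from unique disjointness. Alice has $A\subseteq[2L]$ with $|A|=L$, Bob has $B\subseteq[2L]$, and $|A\cap B|\le1$. Deciding whether the sets meet takes $\Omega(L)$ bits with public coins and bounded error [18]. The condition $|A|=L$ is obtained by padding.

They publicly choose a random injection of $[2L]\times[L^\sigma]$ into $[M]$. Alice plays $i$, taking $X$ to be the image of $A\times[L^\sigma]$. Bob plays $j$. He uses density $\rho'$ on the image of $B\times[L^\sigma]$, density $\rho$ on the rest of the image, and the uniform density elsewhere. All candidate heights are drawn from public coins.

* Suppose $A\cap B=\emptyset$. By the planting fact, applied outside $X$, Alice's expected utility is $\phi(\sigma+1,\rho)\pm O(1/L)$.
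* Suppose $|A\cap B|=1$, and let $X'$ be the image of $(A\cap B)\times[L^\sigma]$. Replacing $g_X$ by $g_{X'}$ cannot raise her utility. By the planting fact, applied outside $X'$, her expected utility is at least $\phi(\sigma,\rho')-O(1/L)$.

By (2), one run of the protocol gives Alice a bounded unbiased estimate of her utility: she scales her report by a public uniform number in $[0,1]$ and evaluates the outcome with her unscaled valuation. A value query can be simulated with $\ell$ bits, by property 3. If (3) failed, $O(K^2)$ independent runs would solve disjointness with $O(QK^2)$ expected bits. This is impossible when $C_0$ is large.

Average (3) over $\sigma$. Since $\phi=O(1)$, shifting $\sigma$ by one changes the average by $O(1/K)$. The same holds with $\rho$ and $\rho'$ exchanged. ∎

The next lemma uses the truthfulness of both players. Let $y$ be uniform in $[0,1]^M$ and independent of $X$. Define the *gain* of player $i$ as
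$$\Gamma(w)=\mathbb E\big[\Pi_i(f+v+g_X;\,w+t(v+g_y))-\Pi_i(f+v;\,w+t(v+g_y))\big].$$

**Lemma 3.2.** *For every fixed $u\in\mathcal V$ with $\|u\|\le8$, we have $|\Gamma(w+tu)-\Gamma(w)|=O(K^{-1/2})$.*

*Proof.* Put $\xi=K^{-1/2}$. In this proof, draw the heights uniformly from $[0,\frac12]$ on $X$ and from $[0,1]$ elsewhere. For $e\in[0,\xi]$, $h,s\in[0,1]$ and $r\in[0,\frac12]$, let the two players report
$$f+eu+v+hg_X\qquad\text{and}\qquad w+t(su+v+g_y+rg_X).$$
Both reports lie in $\mathcal V$. Let $\bar\Pi$, $\bar u$ and $\bar g$ be the expectations of $\Pi_i$, $u(S)$ and $g_X(S)$, as functions of $(e,h,s,r)$.

Apply (2) for player $j$ around the rectangle of values $(s,r)$. This gives
$$\int_0^{1/2}[\bar g(e,h,1,r)-\bar g(e,h,0,r)]\,dr=\int_0^1[\bar u(e,h,s,\tfrac12)-\bar u(e,h,s,0)]\,ds.$$
Now integrate over $e$ and $h$, and apply (2) for player $i$. Writing $\Delta$ for the difference between the two endpoints of a variable, we get
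$$\int_0^\xi\!\!\int_0^{1/2}\Delta_s\Delta_h\bar\Pi\;dr\,de=\int_0^1\!\!\int_0^1\Delta_e\Delta_r\bar\Pi\;ds\,dh.$$
The heights of $j$ on $X$ are uniform in $[r,r+\frac12]$. So Lemma 3.1 gives $\Delta_r\bar\Pi=O(1/K)$, and the right side is $O(1/K)$.

On the left, Lemma 3.1 lets us make all heights uniform in $[0,1]$, and the Lipschitz property lets us set $e=0$. The integrand is thus $\Gamma(w+tu)-\Gamma(w)+O(\xi+1/K)$. Divide by $\xi/2$. ∎

Lemma 3.2 requires the other players to have random heights on the bumps already. To introduce these heights, we give the players a background valuation that is independent of the bump system.

Let $\mathcal P$ be the space of set functions that vanish at $\emptyset$ and are polynomials of degree at most $d$ in the item indicators. Its dimension is at most $m$. Independently for each $j$, draw $\pi_j$ uniformly from $\{\pi\in\mathcal P:\|\pi\|\le\zeta\}$, and put
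$$w_j(S)=4\zeta|S|(2n-|S|)+\pi_j(S).$$
The first term has marginals at least $4\zeta$ and second differences $-8\zeta$. So $w_j\in\mathcal V$, and this remains true for $\|\pi_j\|\le2\zeta$. Also $\|w_j\|\le1/(NR)$. From now on, $w$ denotes this random profile.

Call a valuation *simple* if it has norm at most 5 and lies within distance $1/R$ of $\mathcal P$.

**Lemma 3.3.** *Let $f$ be simple. For $j\ne i$, let $u_j,e_j\in\mathcal V$ be fixed, with $\|e_j\|\le4t_0$. Then*
$$|\mathbb E\,\Pi_i(f;w+u+e)-\mathbb E\,\Pi_i(f;w+u)|=O(1/R).$$

*Proof.* Choose $p\in\mathcal P$ with $\|f-p\|\le1/R$. By (2), it suffices to show that adding one $e_j$ changes $\mathbb Ep(S)$ by $O(1/(NR))$, for any fixed reports of the other players.

Let $F=w_j+u_j$ and $s=NRt_0$. Write $\mathbb E_F$ for expectation over the outcome when $j$ reports $F$. By (1) and the Lipschitz property,
$$\mathbb E_{F+e_j}p\le\frac{\Pi_j(F+e_j+sp)-\Pi_j(F+e_j)}s\le\frac{\Pi_j(F+sp)-\Pi_j(F)+8t_0}s\le\mathbb E_{F+sp}\,p+\frac8{NR}.$$
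The ball of radius $\zeta$ in $\mathcal P$ and its translate by $sp$ share a ball of radius $\zeta-s\|p\|$. So the laws of $F$ and $F+sp$ differ in total variation by at most $ms\|p\|/\zeta=O(1/(NR))$. The same argument applies to $-p$. ∎

We can now bound the gain from one bump by the value that the player receives under competition.

**Lemma 3.4.** *Let $f\in\mathcal V$, and suppose that $f+v$, $f+2v$ and every $f+v+g_p$ are simple. Put $v_i=v$, and for $j\ne i$ let $v_j$ be any valuation of norm at most 2. For $p$ uniform in $[M]$,*
$$\mathbb E\big[\Pi_i(f+v+g_p;w)-\Pi_i(f+v;w)\big]\le\mathbb E\,v_i(S^*)+O(1/R),$$
*where $S^*\sim\mathcal A(w_1+Rv_1,\dots,w_N+Rv_N)$.*

*Proof.* For $j\ne i$ and $0\le r\le J$, let $e_j^r=2^rt_0(v+g_{y})$, with a fresh uniform $y$ for each pair $(j,r)$. Start from the profile $(w_j+e_j^0)_{j\ne i}$. By Lemma 3.3, adding the $e_j^0$ changes the left side by $O(1/R)$. Replacing $g_p$ by $g_X$ then cannot decrease it, because a random element of $X$ is uniform in $[M]$.

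Process the players $j\ne i$ in turn. Add $e_j^1,\dots,e_j^J$ to the report of $j$, one at a time. Then add $Rv_j$, and then remove $e_j^J,\dots,e_j^1$.

When $e_j^r$ is added or removed, Lemma 3.2 applies with the heights of $e_j^{r-1}$, after conditioning on the rest of the profile. When $Rv_j$ is added, it applies with the heights of $e_j^J$. The gain therefore changes by $O(NJK^{-1/2})=O(1/R)$ in total.

The profile is now $(w_j+Rv_j+e_j^0)_{j\ne i}$. Since $g_X\le v$, the gain is at most $\mathbb E[\Pi_i(f+2v)-\Pi_i(f+v)]$. Remove the $e_j^0$ by Lemma 3.3. By (1), the resulting difference is at most $\mathbb Ev(S)$, where $S$ is the outcome when $i$ reports $f+2v$.

Finally, add the two inequalities (1) for the reports $f+2v$ and $w_i+Rv$. This gives $R\,\mathbb Ev(S)\le R\,\mathbb Ev(S^*)+O(1)$. ∎

## 4 Hiding a Partition in a Submodular Function

Put $\Psi(f)=\mathbb E\,\Pi_i(f;w)$, where the player $i$ is uniform. By (1), if $f'$ is a random valuation drawn independently of $i$ and $w$, then
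$$\mathbb Ef'(S)\ge f(S)-\delta\ \text{ for all }S\quad\Longrightarrow\quad\mathbb E\Psi(f')\ge\Psi(f)-\delta.\tag{4}$$
Let $a=2-\sqrt2$. Fix $U'\subseteq U$ whose size $n'$ is a power of two greater than $n/2$. We assume from now on that $1\le\ln Q\le n/(R\ln n)^C$, for a large constant $C$.

For $0<b<1$, let $\psi_b$ be the symmetric continuous function on $\mathbb R_+^2$ given by
$$\psi_b(x,y)=(1-\tfrac b2)x^b+\tfrac b2\,yx^{b-1}\qquad(x\ge y,\ x>0).$$
Note that $\psi_b(x,x)=x^b$.

**Lemma 4.1.** *On the open quadrant, $\psi_b$ is $C^2$, all its second derivatives are nonpositive, and $0\le\partial_x\psi_b\le bx^{b-1}$. For $0\le\delta<1$,*
$$\tfrac12\big(1+(1-b)\delta\big)x^b+\tfrac12(1-\delta)^{1-b}y^b\le\psi_b(x,y)\le\max(x,y)^b.$$

*Proof.* For $x\ge y$, the derivatives are
$$\psi_x=\tfrac b2x^{b-1}\big(2-b-(1-b)\tfrac yx\big),\qquad\psi_y=\tfrac b2x^{b-1},\qquad\psi_{yy}=0,$$
$$\psi_{xy}=-\tfrac{b(1-b)}2x^{b-2},\qquad\psi_{xx}=-\tfrac{b(1-b)(2-b)}2x^{b-3}(x-y).$$
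They agree with their mirror images on the diagonal. This proves the first statement, and the upper bound follows by monotonicity. For the lower bound with $x\ge y$, bound $(y/x)^b$ by its tangent at $1-\delta$. The case $x<y$ follows because the coefficient of $x^b$ is the larger one. ∎

Fix $b\in(a,1)$ and a small $\tau>0$, and put $\gamma=a/b$. Divide a set $P$ into $q$ equal *cells*, where $4\mid q$, and let $z_1,\dots,z_q$ be the densities of $S$ in them. For a perfect matching $\mu$ on the cells, define
$$Z=\frac1q\sum_iz_i^b,\qquad B_\mu=\frac2q\sum_{ij\in\mu}\psi_b(z_i,z_j),\qquad B_*=\frac1{q^2}\sum_{i,j}\psi_b(z_i,z_j).$$
These functions of $z$ have nonnegative first derivatives and nonpositive second derivatives, so they are valuations. For $B\in\{B_\mu,B_*\}$, Lemma 4.1 gives
$$Z\le B\le2Z,\qquad0\le\partial_iB\le2\,\partial_iZ.\tag{5}$$

A *partner* of $\mu$ is a perfect matching $\mu'$ such that $\mu\cup\mu'$ is a disjoint union of 4-cycles. Put $D_{\mu'}=B_{\mu'}-B_*$. The following lemma is proved in Appendix B.

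**Lemma 4.2.** *There are $\ell,c_1>0$, depending only on $\tau$, with the following property. Let $q\ge(1+\ln M)/c_1$, and draw $M$ independent uniform partners of $\mu$. With probability at least $1-e^{-q}$, for every nonzero $z\in\mathbb R_+^q$, at most $\ell$ of them satisfy $D_{\mu'}(z)\ge\tau Z(z)$.*

Fix a $C^2$ function $\Theta$ that vanishes on $(-\infty,\tau]$ and satisfies $0\le\Theta'\le1$ and $\Theta(s)\ge s-2\tau$. For $0\le h\le1-2\tau$ and $\eta>0$, put
$$A=\tau Z+hB_\mu+(1-\tau-h)B_*,\qquad V_h=A^\gamma,\qquad G_{\mu'}=\eta A^\gamma\,\Theta(D_{\mu'}/A),$$
with $G_{\mu'}=0$ at $z=0$. By (5), $|D_{\mu'}|\le Z\le A\le 2Z$.

**Lemma 4.3.** *Let $\eta$ be small enough in terms of $b$ and $\tau$. Let $\mu_1,\dots,\mu_M$ be partners with the property in Lemma 4.2, and let $c\in[0,1]$. Then $cV_h$ and $cG_{\mu_1},\dots,cG_{\mu_M}$ form a bump system. Moreover, $V_h+G_{\mu'}\in\mathcal V$ for every single partner $\mu'$.*

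*Proof.* Property 3 follows from $A\ge Z$, and property 2 holds when $\eta\ell\le1$. For property 1, write $D_p=D_{\mu_p}$ and
$$W=A^\gamma\Big(1+\eta\sum_py_p\Theta(D_p/A)\Big).$$
By continuity, it suffices to check the signs of the first and second derivatives at each $z>0$. Near such a point, all but at most $\ell$ terms of the sum vanish.

Regard $W$ as a function of $A$ and the remaining $D_p$. Then
$$W_A=(\gamma+O(\eta))A^{\gamma-1},\qquad0\le W_{D_p}\le\eta A^{\gamma-1},\qquad W_{AA}=(-\gamma(1-\gamma)+O(\eta))A^{\gamma-2}.$$
Every other second derivative is $O(\eta)A^{\gamma-2}$. Here the constants do not depend on $\eta$ or $q$.

The coefficient of $B_*$ in $A$ is at least $\tau$. So for small $\eta$, the expression $W_AA+\sum_pW_{D_p}D_p$, with its coefficients frozen, is a nonnegative combination of $Z$, $B_*$, $B_\mu$ and the $B_{\mu_p}$. The chain rule now gives $\partial_iW\ge0$. Together with (5), it also gives
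$$\partial_i\partial_jW\le A^{\gamma-2}\big(-\gamma(1-\gamma)\,\partial_iA\,\partial_jA+O(\eta)\,\partial_iZ\,\partial_jZ\big).$$
This is nonpositive for small $\eta$, because $\partial_iA\ge\tau\,\partial_iZ$. The same proof covers a single partner. ∎

We need two further observations.

*Low degree.* A Hölder function of a bounded number of bounded variables is uniformly within $\delta$ of a polynomial of degree $\delta^{-O(1)}$, for example a Bernstein polynomial. Densities are linear in the item indicators, and averaging does not raise degree. Hence $A$, $D_{\mu'}$ and $z_P^a$ have such approximations, with degree independent of $q$. Both $V_h$ and $G_{\mu'}$ are $\gamma$-Hölder functions of $(A,D_{\mu'})$, and these functions extend to Hölder functions on a box. Composing approximations, we can fix $d=R^{O(1)}$ so that all valuations to which we apply Lemma 3.4 are simple.

*Random refinement.* Fix $S$, and divide a set at random into equal parts of size at least $R^4$. The density in each part differs from the density in the whole by at most $R^{-2}$ in expectation. By Hölder continuity and Jensen's inequality, replacing the densities of the parts by those of their parents changes $V_h$, $G_{\mu'}$, or an average of $a$th powers of densities, by $O(R^{-2a})=O(1/R)$ in expectation.

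**Lemma 4.4.** *Let $\kappa_0,\kappa_1>0$ be constants with $\kappa_0x^a+\kappa_1y^a<\psi_a(x,y)$ for all $(x,y)\ne0$. Let $P$ be a uniform subset of $U'$ of a given size, which is a power of two and is $\Omega(n/R)$. Let $(P_0,P_1)$ be a uniform bisection of $P$. Let $f$ be a random nonnegative combination of functions $z_{P'}^a$ with total weight at most 1, independent of the bisection given $P$. Then for $c\in[0,1]$,*
$$\mathbb E\Psi\big(f+c\kappa_0z_{P_0}^a+c\kappa_1z_{P_1}^a\big)\le\mathbb E\Psi(f+cz_P^a)+O(R^{-a}).$$

*Proof.* By homogeneity and compactness, we can choose $b$ close to $a$ and $\tau$ small so that
$$\kappa_0x^a+\kappa_1y^a\le e^{-2\tau}\big((1-2\tau)\psi_b(x,y)\big)^\gamma.\tag{6}$$
Choose $\eta$ as in Lemma 4.3, with $T=(1-2\tau)/\eta$ an integer. Let $q_0$ be the least power of two that is at least $R$ and at least $(1+\ln M)/c_1$. For $0\le r\le T$, put
$$q_r=2^rq_0,\qquad h_r=(T-r)\eta,\qquad c_r=c(1+2\tau\eta)^{r-T}\in[ce^{-2\tau},c].$$
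We have $\ln M\le(R\ln n)^{O(1)}\ln Q$. So for large $C$, a division of $P$ into $q_T$ cells has cells of size at least $R^4$. Let
$$F_r=\mathbb E\Psi(f+c_rV_{h_r}),$$
where $V_{h_r}$ uses a uniform division of $P$ into $q_r$ equal cells and a uniform perfect matching on them.

**The two ends.** Divide each of $P_0$ and $P_1$ at random into $q_0/2$ cells, and match the cells of $P_0$ to those of $P_1$ at random. Averaged over the bisection, the cells and the matching are uniform. By (6), random refinement and (4), the left side of the lemma is at most $F_0+O(1/R)$.

At the other end, $\psi_b$ is concave in each variable, so $Z$ and $B_*$ are at most $z_P^b$. Thus $V_0\le z_P^a$, and $F_T\le\mathbb E\Psi(f+cz_P^a)$. Since $T$ is a constant, it remains to show that $F_r\le F_{r+1}+O(R^{-a})$.

**Doubling the cells.** Bisect each of the $q_r$ cells at random. For each matched pair $ij$, call the halves $i_1,i_2,j_1,j_2$. Put $i_1j_1$ and $i_2j_2$ in a matching $\mu$, and put $i_1j_2$ and $i_2j_1$ in a matching $\mu'$. By symmetry, the new cells and $\mu$ are uniform. Given these, $\mu'$ is a uniform partner of $\mu$.

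Let $A$ refer to the new cells, $\mu$ and $h_{r+1}$. If every new cell has the density of its parent, then both $B_\mu$ and $B_{\mu'}$ equal the old matching term. In that case the old function $V_{h_r}$ equals
$$(A+\eta D_{\mu'})^\gamma\le A^\gamma\big(1+\eta\Theta(D_{\mu'}/A)+2\tau\eta\big)\le(1+2\tau\eta)(V_{h_{r+1}}+G_{\mu'}).$$
Put $v=c_{r+1}V_{h_{r+1}}$ and $g=c_{r+1}G_{\mu'}$. Random refinement and (4) give
$$F_r\le\mathbb E\Psi(f+v+g)+O(1/R).$$

**Removing the bump.** Generate $\mu'$ by drawing $M$ independent partners and selecting one uniformly. Except with probability at most $e^{-q_0}\le1/R$, these give a bump system. Apply Lemma 3.4, taking the $v_j$ to be independent copies of the random valuation $v$. The joint law of $(v_1,\dots,v_N,S^*)$ then does not depend on $i$. Averaging over $i$ gives
$$\mathbb E\Psi(f+v+g)\le F_{r+1}+\mathbb E\max_{|S|\le k}\frac1N\sum_jv_j(S)+O(1/R).$$

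We have $v_j\le2z_{P^j}^a$, where $P^1,\dots,P^N$ are independent copies of $P$. Let $\rho=|P|/n'$. The fraction of these sets that contain a given item of $U'$ has mean $\rho$ and standard deviation at most $\sqrt{\rho/N}$. Summing the deviations over all items,
$$\mathbb E\max_{|S|\le k}\frac1N\sum_jz_{P^j}(S)\le\frac k{n'}+\frac1{\sqrt{\rho N}}=O(1/R).$$
By concavity of $x^a$, it follows that $\mathbb E\max_{|S|\le k}\frac1N\sum_jv_j(S)=O(R^{-a})$. ∎

## 5 Lower Bound for Truthful Mechanisms

Repeated splitting moves the weight of a valuation onto a smaller random set. The next lemma gives the rate.

**Lemma 5.1.** *For every $\varepsilon>0$ there are a power of two $\Lambda\ge2$ and a number $\omega$ with $\Lambda^{\theta-a-\varepsilon/2}\le\omega\le1$ such that the following holds. Let $P$ be as in Lemma 4.4, and let $P'$ be a uniform subset of $U'$ of size $|P|/\Lambda$. Then for $c\in[0,1]$,*
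$$\mathbb E\Psi(c\,\omega z_{P'}^a)\le\mathbb E\Psi(cz_P^a)+O(R^{-a}).$$

*Proof.* Let $\beta=1-a$. For a small rational $t>0$, put $\delta=2t/(1+\beta)$ and
$$\kappa_0=\tfrac12(1-t^3)(1+\beta\delta),\qquad\kappa_1=\tfrac12(1-t^3)(1-\delta)^\beta.$$
By Lemma 4.1, these satisfy the hypothesis of Lemma 4.4, and $\kappa_0+\kappa_1\le1$.

Let $H$ be a large integer such that $j=(1+t)H/2$ is an integer. Bisect $P$ recursively to depth $H$, applying Lemma 4.4 at each of the $2^H-1$ bisections. Among the leaves, $\binom Hj$ have weight $c\kappa_0^j\kappa_1^{H-j}$. Let $\Lambda$ be the least power of two with $2^H/\Lambda\le\binom Hj$. Keep $2^H/\Lambda$ of these leaves and drop all other terms, which cannot increase $\Psi$.

The kept leaves form a uniform equal division of a uniform set $P'$. Their total weight is $c\omega$, where
$$\omega=\Lambda^{-1}(2\kappa_0)^j(2\kappa_1)^{H-j}.$$
Random refinement and (4) now give the stated inequality.

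It remains to estimate $\omega$. Stirling's formula and Taylor expansion give, with absolute constants,
$$\ln\Lambda=H\big(t^2/2+O(t^4)\big)+O(\ln H),$$
$$\ln(\omega\Lambda)=H\Big(\beta\delta t-\frac{\beta(1+\beta)\delta^2}4+O(t^3)\Big)=H\Big(\frac{\beta t^2}{1+\beta}+O(t^3)\Big).$$
For small $t$ and then large $H$, the ratio $\ln\omega/\ln\Lambda$ is therefore arbitrarily close to
$$\frac{2\beta}{1+\beta}-1=1-\sqrt2=\theta-a.\qquad∎$$

*Proof of Theorem 1.2.* Suppose that the mechanism has factor $\alpha$ and cost at most $Q=\exp(n/(R\ln n)^C)$. Every outcome has at most $k$ items, so (2) gives
$$\Psi(z_{U'}^a)\le(k/n')^a=O(R^{-a}).$$
Let $s$ be the least integer with $n'/\Lambda^s\le k$. Then $\Lambda^s=\Theta(R)$ and $s=O(\ln R)$. Applying Lemma 5.1 $s$ times gives
$$\mathbb E\Psi(\omega^sz_P^a)=O(R^{-a}\ln R),\tag{7}$$
where $P$ is a uniform subset of $U'$ of size $n'/\Lambda^s$.

Let player $i$ report $f=\frac12\omega^sz_P^a$, and let the others report $w$. The set $P$ is feasible, so the expected welfare is at least $\omega^s/2\alpha$. The other players contribute at most $1/R$ to it. By (1) and $\Psi(f)\ge0$,
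$$\Psi(2f)\ge\mathbb Ef(S)\ge\frac{\omega^s}{2\alpha}-\frac1R.$$
Since $\omega^s=\Omega(R^{\theta-a-\varepsilon/2})$, comparison with (7) gives $\alpha=\Omega(R^{\theta-\varepsilon/2}/\ln R)$. This exceeds $R^{\theta-\varepsilon}$ when $R\ge C$ and $C$ is large. ∎

## 6 Future Directions

Theorem 1.2 needs a large budget, and we have not determined the best factor in the communication model as a function of $n$ alone. Choosing the best single item is truthful and has factor $k$. Together with Theorem 1.1, this gives exponent $\theta/(1+\theta)\approx0.1464$ in $n$. Corollary 1.3 gives only a small positive exponent.

Our proof also uses exact truthfulness on a continuous domain, including valuations of very different scales. It would be interesting to know whether the lower bound holds for approximately truthful mechanisms, or for integer valuations with polynomially bounded values.

## A Proof of Lemma 2.2

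Let $V=\sum_{j\in U}f(\{j\})$. If $V=0$, any fixed member of the range below is optimal. Otherwise, put $G(x)=\mathbb Ef(S_x)/V\in[0,1]$. Since $0\le h_x\le1$, the sets $S_x$ and $S_{x'}$ can be coupled so that they differ with probability at most $\|x-x'\|_1$.

**The range.** The partial sums of $(x_j-1/R)/k$ identify $\mathcal X$ with the simplex $0\le s_1\le\dots\le s_n\le1$. Put $\lambda=32n^3$ and $m=4n^2\lambda$. The hyperplanes $s_j\in\mathbb Z/m$ and $s_j-s_l\in\mathbb Z/m$ cut this simplex into $m^n$ congruent simplices, which we call tiles. Points in equal or adjacent tiles satisfy $\|x-x'\|_1\le1/\lambda$.

Let $\nu$ be a distribution on the centers of the tiles. Its relative entropy from the uniform distribution satisfies $0\le I(\nu)\le n\ln m\le\lambda/4n$. Put $b(\nu)=\frac34-nI(\nu)/\lambda\in[\frac12,\frac34]$. The lottery associated with $\nu$ outputs:

* $S_x$ for $x\sim\nu$, with probability $1/2$;
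* a uniform single item, with probability $b(\nu)/2$;
* the empty set otherwise.

This range of lotteries does not depend on the reports. The welfare of $\nu$ is
$$\frac V2\Big(\mathbb E_\nu G-\frac{I(\nu)}\lambda+\frac3{4n}\Big).$$
Let $\nu_t\propto e^{t\lambda G}$ for $t\in[0,1]$. By the Gibbs variational principle, $\nu_1$ maximizes the welfare. A point mass at the tile containing a maximizer of $G$ already has welfare at least $\frac V2\max G$.

Maximizing over a fixed range is truthful in expectation with VCG payments. One further run per player, with her report replaced by zero, gives an unbiased estimate of her payment. So it remains to sample the lottery of $\nu_1$ exactly.

**Approximate sampling.** Run a lazy walk on the tiles. It proposes to cross a uniform facet of the current tile, and stays if that facet is on the boundary. For a proposed move from $x$ to $x'$, draw a Poisson$(t\lambda)$ number of coupled pairs $(S_x,S_{x'})$, using the same coupling in both directions. Each pair vetoes the move with probability $(f(S_x)-f(S_{x'}))^+/V$. The move is accepted with probability
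$$\exp\big(-t\lambda\,\mathbb E(f(S_x)-f(S_{x'}))^+/V\big)\ge1/e.$$
The ratio of the forward and backward probabilities is $\nu_t(x')/\nu_t(x)$. So the walk is reversible with stationary law $\nu_t$.

We use the isoperimetric inequality of [13]. For a log-concave density on a convex body of diameter $D$, the weighted area of any cut is at least $2/D$ times the smaller of the two masses. By Lemma 2.1, it applies to $e^{t\lambda G}$ with $D=\sqrt n$. This density varies by a factor of at most $e$ on a tile. The area of a facet is at most $\sqrt2\,nm$ times the volume of a tile. Hence the walk has conductance $\Phi\ge1/\mathrm{poly}(n)$.

After $T$ steps, the pointwise relative error is at most $(1-\Phi^2/2)^T/\min\nu_t$ [20], and $\min\nu_t\ge e^{-\lambda}m^{-n}$. Polynomially many steps therefore give a law $\tilde\nu\le(1+2^{-n})\nu_t$.

**Exact sampling.** With probability $1/(1+2^{-n})$, use the sample from the walk. Otherwise query all $N2^n$ values, compute both laws, and sample from $(2^n+1)\nu_t-2^n\tilde\nu$. The result has law exactly $\nu_t$, and the expected number of extra queries is at most $N$.

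**The coin with bias $b(\nu_1)$.** Differentiating the logarithm of the normalizing constant of $\nu_t$ gives
$$I(\nu_1)/\lambda=\mathbb E_{\nu_1}G-\int_0^1\mathbb E_{\nu_t}G\,dt.$$
So we have an unbiased estimator of $b(\nu_1)$ that is bounded by $n+1$. Average $O(n^3)$ copies, clip the result to $[0,1]$, and toss a coin with that bias. By Hoeffding's inequality, its overall bias is within $2^{-n-2}$ of $b(\nu_1)$. The correction of the previous paragraph makes it exact. ∎

## B Proof of Lemma 4.2

Let $o(x,y)=\psi_b(x,0)+\psi_b(0,y)-\psi_b(x,y)$. By Lemma 4.1, $o$ is nondecreasing, is 1-Lipschitz in each of $x^b$ and $y^b$, and satisfies $0\le o\le\min(x,y)^b$. Every cell is matched exactly once, so
$$D_{\mu'}(z)=\frac1{q^2}\sum_{i,j}o(z_i,z_j)-\frac2q\sum_{ij\in\mu'}o(z_i,z_j).$$

By homogeneity, assume $Z(z)=1$. Truncate each $z_i^b$ at $10/\tau$, and then round it down to a multiple of $\tau/10$. Call the resulting point $\hat z$.

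The second sum does not increase. At most a $\tau/10$ fraction of the coordinates are truncated, so truncation lowers the first term by at most $\tau/5$. Rounding lowers it by at most another $\tau/5$. Hence $D_{\mu'}(z)\ge\tau$ implies $D_{\mu'}(\hat z)\ge\tau/2$. There are at most $(100/\tau^2+1)^q$ possible points $\hat z$.

Fix $\hat z$. A uniform partner is obtained by randomly ordering and orienting the edges of $\mu$, and joining consecutive pairs of edges into 4-cycles. Each new edge is uniform among the pairs of distinct cells not matched by $\mu$. So $\mathbb ED_{\mu'}(\hat z)=O(1/(\tau q))$.

Swapping two edges in the order, or reversing one, changes $D_{\mu'}(\hat z)$ by $O(1/(\tau q))$. Azuma's inequality therefore gives
$$\Pr[D_{\mu'}(\hat z)\ge\tau/2]\le e^{-2c_1q}$$
for a small $c_1=c_1(\tau)$ and all $q\ge1/c_1$.

The probability that this event occurs for at least $\ell$ of the $M\le e^{c_1q}$ partners is at most $e^{-c_1q\ell}$. Choose $\ell$ with $c_1\ell\ge1+\ln(100/\tau^2+1)$, and take a union bound over $\hat z$. ∎
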